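# When Do Sublinear Algorithms Give Zero-Knowledge Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehrke, Lui and Pass asked which sublinear algorithms yield zero-knowledge private mechanisms. We study this question for arbitrary adaptive algorithms and find a threshold at polylogarithmic query complexity.

An algorithm that estimates a low-sensitivity function from $q$ rows can be made private for groups of size $c$, with essentially the same accuracy, using $c\cdot e^{O(\sqrt q)}$ rows. A stretched-exponential dependence on $q$ is necessary, even if any polynomial dependence on $c$ is allowed.

Beyond the threshold, privacy can destroy sublinearity. We construct a function into $[0,1]$, of sensitivity $O(1/n)$, that can be estimated to within $o(1)$ from $n^{o(1)}$ rows. Yet for some $\epsilon=(\log n)^{-O(\log\log n)}$, every $\epsilon$-differentially private algorithm with error below $1/3$ must read $\Omega(n)$ rows. The same bound holds for the aggregate information behind any zero-knowledge private mechanism.

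## 1 Introduction

In a social network, a person can be exposed by what is published about the people around her. For this reason Gehrke, Lui and Pass [GLP11] strengthened differential privacy [DMNS06] to *zero-knowledge privacy*. A release must be reproducible by a simulator that sees only aggregate information, computed from a few rows after the protected people have been removed.

Their main tool connects this notion to sublinear algorithms. Suppose a function of low sensitivity can be estimated to within $\delta$ from a few rows. Then Laplace noise of scale about $\delta/\epsilon$ makes it zero-knowledge private. They applied this to several graph algorithms, and closed by asking whether other sublinear algorithms lead to private mechanisms too.

The factor $1/\epsilon$ is harmless when $\delta$ can be lowered cheaply. Often it cannot, as with a constant-factor approximation or a test for a fixed gap. One would then like to keep the accuracy that the algorithm already has. For random samples this is easy, because a small sample is unlikely to meet any given small group. Adaptive algorithms behave differently.

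**Example (Following referrals).** A survey picks a random employee, asks whom she consults for advice, interviews that person, and continues for twenty steps. It reads only twenty rows. In a hierarchical organization, however, nearly every run ends in the same small committee, whose data may then determine the result.

Later work has privatized specific graph algorithms [BGM22], testers based on particular sampling schemes [FGMS26], and algorithms with tunable accuracy [BGMZ23]. Black-box transformations [LRSS25, SS26] apply to every algorithm. They make a number of calls exponential in $1/\epsilon$, which is necessary for a black box. That lower bound does not cover a transformation that sees which rows are requested, or a private algorithm designed from scratch. Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM25] separated privacy from sublinear time for a task with high-dimensional output. Their argument relies on the cost of releasing many numbers at once. We ask what happens for a single number.

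### 1.1 Our Results

We count the rows that an algorithm reads, allow it to choose them adaptively, and protect groups of $c$ people.

**Setting #1. Algorithms that read few rows.** Any $q$-row estimator can be made zero-knowledge private with respect to $c\cdot e^{O(\sqrt q)}\cdot\mathrm{poly}(1/\epsilon)$ rows, with almost no loss of accuracy (Theorem 3). Suppose that $q=o(\log^2 n)$, that $c/\epsilon=n^{o(1)}$, and that the sensitivity is $O(1/n)$. Then $n^{o(1)}$ rows suffice, and error $\delta$ becomes $\delta+o(1)$.

**Setting #2. General sublinear algorithms.** For every $K\le\log n$ there is a function of sensitivity $O(1/n)$ that can be estimated to within $\delta$ from $(\log n)^{O(K)}\mathrm{poly}(1/\delta)$ rows and has the following property (Theorem 7). Any mechanism that protects groups of size $n^{1/K}(\log n)^{O(\log 2K)}$ has error $\Omega(\min\{1,\delta/\epsilon\})$, even if its simulator may use $n/100$ rows.

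So the error $\delta/\epsilon$ of [GLP11] is optimal for general sublinear algorithms. Among transformations that are polynomial in the group size, the optimal cost in $q$ is $\exp(q^{\Theta(1)})$. The separation stated in the abstract also follows (Corollary 8).

The lower bound is unconditional, but its function is artificial and its rows are very long. We do not determine the exponent in $\exp(q^{\Theta(1)})$. The separation also needs $c/\epsilon$ to grow with $n$, as one expects from the black-box transformations above.

### 1.2 Techniques

The upper bound reruns the algorithm and gradually conceals the rows that it requests often. Removing heavy queries goes back at least to Katz and Trevisan [KT00]. The difficulty here is that the choice of rows to conceal depends on the data and feeds back into later runs. We control this feedback with a potential based on Hellinger distance.

The lower bound turns the feedback against all algorithms: a pattern of concealed rows is made to serve as a key. The construction borrows three ideas.

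- Locating a drop along a chain comes from fingerprinting codes [BS98, BUV14].
- Planting a hidden set comes from the black-box lower bounds of [LRSS25, SS26].
- Hiding a table from a bounded reader, while keeping it checkable, comes from zero-knowledge PCPs and related proof systems [KPT97, IKOS07, IW14].

## 2 Zero-Knowledge Privacy with Adaptive Queries

A database is an element of $X^n$, where $X$ is finite and contains a symbol $\perp$. We write $D_{-I}$ for $D$ with the rows in $I$ replaced by $\perp$. We write $H(D,D')$ for the number of rows in which two databases differ, and $\mathrm{SD}$ for statistical distance. The sensitivity of $g$ is $\Delta(g)=\max_{H(D,D')\le1}|g(D)-g(D')|$.

Our model of aggregate information is the following.

- $AQ(q)$ = $q$ adaptive queries: the class of randomized algorithms that read at most $q$ rows, each chosen in view of the previous ones. Computation is unrestricted.

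When rows contain lists of friends, this includes sampling people and exploring their neighborhoods.

**Definition 1** ([GLP11]). A mechanism $San$ is **$(c,\epsilon)$-zero-knowledge private with respect to** a class $agg$ if there is a $T\in agg$ with the following property. Every adversary $A$ has a simulator $S$ such that, for all $D\in X^n$, all auxiliary inputs $z$, all $I\subseteq[n]$ with $1\le|I|\le c$, and all events $W$, the probabilities

$$\Pr[Out_A(A(z)\leftrightarrow San(D))\in W]\quad\text{and}\quad\Pr[S(z,T(D_{-I}),I,n)\in W]$$

are within a factor $e^\epsilon$ of each other. For $c=1$ we say $\epsilon$-zero-knowledge private.

A mechanism is $(c,\epsilon)$-differentially private if its output probabilities change by a factor of at most $e^\epsilon$ when $c$ rows change. We use two facts.

- A $(c,\epsilon)$-differentially private $San\in AQ(q)$ is $(c,\epsilon)$-zero-knowledge private with respect to $AQ(q)$. To see this, take $T=San$.
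- $\epsilon$-zero-knowledge privacy implies $(c,(2c-1)\epsilon)$-zero-knowledge privacy with respect to the same class [GLP11, Proposition 3].

An algorithm has **error** $\delta$ for $g$, or is a **$\delta$-sampler** for $g$, if on every $D$ its output is within $\delta$ of $g(D)$ with probability at least $2/3$.

**Remark.** Let $g:X^n\to[0,1]$ have a $\delta$-sampler. The proof of [GLP11, Proposition 12] applies to groups once $\Delta(g)$ is replaced by $c\Delta(g)$. It gives a $(c,\epsilon)$-zero-knowledge private mechanism with error $O((\delta+c\Delta(g))/\epsilon)$, whose simulator uses $O(1/\delta+\log(1/\epsilon))$ runs of the sampler. This is the benchmark for both of our theorems.

## 3 Making a Sampler Private

We first make an arbitrary algorithm insensitive to groups.

**Proposition 2.** *Let $A\in AQ(q)$, $c\ge1$, $\xi\in(0,1)$, and $t=\lceil16c\,e^{4\pi\sqrt q}/\xi^4\rceil$. There is an $\tilde A\in AQ(qt)$ such that:*

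1. *For every $D$, the output $\tilde A(D)$ is distributed as $A(D_{-U})$, where $U$ is a random set of at most $qt$ rows that is independent of the coins of $A$.*
2. *If $H(D,D')\le c$, then $\mathrm{SD}(\tilde A(D),\tilde A(D'))\le\xi$.*

Intuitively, each row fades as it is used, so no row is revealed in many runs. A discrepancy between two executions changes the rate at which other rows fade, which creates further discrepancies. If rows fade slowly enough, these effects die out.

*Proof.* Assume that $A$ never requests a row twice. Let $L=4\pi\sqrt q$ and $\eta=\xi^2/2$, so that $t\ge4ce^L/\eta^2$. Give each row $a$ a load $\nu_a$, initially $1$. The algorithm $\tilde A$ repeats the following $t$ times.

- Set $\theta_a=\frac\pi2\max\{0,\,1-(\ln\nu_a)/L\}$, and conceal each row $a$ independently with probability $\cos^2\theta_a$.
- Run $A$ with fresh coins on the resulting database.
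- Add $\eta$ to the load of every row that $A$ requested, whether or not it was concealed.

It then outputs the result of a uniformly random run. Only previously requested rows can be concealed, which gives the first claim.

For the second claim, let $I$ be the set of rows where $D$ and $D'$ differ. Consider independent executions on $D$ and $D'$, and use primes for the latter. Fix a run and condition on all earlier runs of both executions.

The transcript of a run consists of the coins of $A$ and, for each request, the answer and whether the row was concealed. Let $P,P'$ be the two transcript distributions. Let $\mu_a,\mu'_a$ be the probabilities that row $a$ is requested. Put $r_a=\sqrt{\nu'_a/\nu_a}$ and

$$h=\sum_\sigma\Big(\sqrt{P(\sigma)}-\sqrt{P'(\sigma)}\Big)^2,\qquad s=\sum_{a\in I}\big(\mu_a\sin^2\theta_a+\mu'_a\sin^2\theta'_a\big),$$

$$M_a=\Big(\sqrt{\mu_a}-\sqrt{\mu'_a}\Big)^2,\qquad G_a=\Big(\sqrt{\mu_ar_a}-\sqrt{\mu'_a/r_a}\Big)^2 .$$

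Let $M=\sum_aM_a$ and $G=\sum_aG_a$. By the triangle inequality in $\ell_2$, $M_a$ is at most the part of $h$ contributed by transcripts that request $a$. Hence $M\le qh$.

*Comparing the two runs.* Reveal the transcript one request at a time, and follow the sum $\sum\sqrt{PP'}$. It starts at $1$ and ends at $1-h/2$. A request for $a$ multiplies the contribution of a partial transcript by

$$b_a=\cos(\theta_a-\theta'_a)-\mathbf 1[a\in I]\sin\theta_a\sin\theta'_a .$$

The partial transcripts whose next request is $a$ are disjoint events. By Cauchy–Schwarz, their contributions sum to at most $\sqrt{\mu_a\mu'_a}$. Therefore

$$h\le\sum_a2(1-b_a)\sqrt{\mu_a\mu'_a}\le\sum_a\sqrt{\mu_a\mu'_a}\,(\theta_a-\theta'_a)^2+s .$$

The definition of $\theta_a$ gives $(\theta_a-\theta'_a)^2\le(\ln r_a)^2/(16q)$. Suppose $\mu_a\mu'_a>0$, and write $\rho=\sqrt{\mu'_a/\mu_a}$. The inequality $y+1/y-2\ge(\ln y)^2$ gives

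$$M_a\ge\sqrt{\mu_a\mu'_a}\,(\ln\rho)^2,\qquad G_a\ge\sqrt{\mu_a\mu'_a}\,(\ln(r_a/\rho))^2 .$$

Thus $\sqrt{\mu_a\mu'_a}\,(\ln r_a)^2\le2(M_a+G_a)$, and so $qh\le(M+G)/8+qs$. Since $M\le qh$,

$$G\ge7qh-8qs.\tag{1}$$

*The potential.* Let $\Psi=\sum_a(\sqrt{\nu_a}-\sqrt{\nu'_a})^2$. After the run, the load of $a$ has expectation $\nu_a+\eta\mu_a$. Since $\sqrt{1+y}\ge1+(1-\eta)y/2$ for $0\le y\le\eta$, its square root has expectation at least

$$\sqrt{\nu_a}\left(1+\frac{(1-\eta)\eta\mu_a}{2\nu_a}\right).$$

The two executions are independent, so the expected change in $\Psi$ is at most

$$\eta\sum_a\Big(\mu_a+\mu'_a-(1-\eta)\big(\mu_ar_a+\mu'_a/r_a\big)\Big)\le\eta\Big(M+2\eta q-\frac G2\Big)\le\eta q\Big(2\eta+4s-\frac52h\Big).$$

The first inequality uses $\mu_ar_a+\mu'_a/r_a=G_a+2\sqrt{\mu_a\mu'_a}$, and the second uses (1).

The potential starts at $0$ and is never negative. A row is revealed only while its load is below $e^L$, hence at most $e^L/\eta$ times in each execution. So the expectations of $s$ sum to at most $2ce^L/\eta$ over all runs. It follows that the average of $\mathbb E[h]$ over the $t$ runs is at most

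$$\frac25\Big(2\eta+\frac{8ce^L}{\eta t}\Big)\le2\eta=\xi^2 .$$

Finally, $\mathrm{SD}(P,P')\le\sqrt h$. Convexity of statistical distance and Jensen's inequality give the second claim. □

**Theorem 3.** *Suppose $g:X^n\to[0,1]$ has a $\delta$-sampler in $AQ(q)$. Let $c\ge1$ and $\epsilon,\gamma\in(0,1)$. Then for some*

$$Q=c\cdot e^{O(\sqrt q)}\cdot\mathrm{poly}(1/\epsilon,1/\gamma)$$

*there is a $San\in AQ(Q)$ that is $(c,\epsilon)$-zero-knowledge private with respect to $AQ(Q)$. On every $D$, its output is within $\delta+\gamma+Q\Delta(g)$ of $g(D)$ with probability at least $1-\gamma$.*

*Proof.* Let $\Gamma$ be the set of multiples of $\gamma$ in $[0,1]$. Let $m=O(\log(2/\gamma))$ be a sufficiently large odd integer. Apply Proposition 2 to the sampler with $\xi=\epsilon\gamma/(2m|\Gamma|)$, and put $Q=mqt$.

The mechanism takes the median of $m$ independent runs of $\tilde A$ and rounds it to the nearest point of $\Gamma$. With probability $\gamma/2$ it outputs a uniform point of $\Gamma$ instead. This last step is the standard route to pure privacy; see, for example, [BGMZ23].

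Each run is within $\delta+Q\Delta(g)$ of $g(D)$ with probability at least $2/3$. Accuracy follows from a Chernoff bound.

Each point of $\Gamma$ is output with probability at least $\gamma/(2|\Gamma|)$. Changing $c$ rows changes this probability by at most $m\xi=\epsilon\gamma/(2|\Gamma|)$. So $San$ is $(c,\epsilon)$-differentially private, and hence zero-knowledge private with respect to $AQ(Q)$. □

**Remark.** The same proof preserves any guarantee of the form $g_-(D)\le A(D)\le g_+(D)$ with $g_-,g_+$ of low sensitivity. In particular, it preserves approximation ratios up to the additive term.

## 4 A Robust Bit That a Small Group Controls

In this section we build the core of the lower bound. From now on, $n$ is larger than a suitable absolute constant.

**Proposition 4.** *For every integer $1\le K\le\log n$ there are*

$$q_0=(\log n)^{O(K)},\qquad c=n^{1/K}(\log n)^{O(\log 2K)},$$

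*a finite universe $Y$, and an algorithm $Read\in AQ(q_0)$, together with jointly distributed databases $D^0,D^*,D^1\in(Y\setminus\{\perp\})^n$ and a set $I$ with $1\le|I|\le c$, such that:*

1. *For $b\in\{0,1\}$, if $D$ differs in at most $n/10$ rows from a possible value of $D^b$, then $\Pr[Read(D)=b]\ge2/3$.*
2. *For every $T\in AQ(n/100)$, we have $\mathrm{SD}(T(D^*),T(D^1))\le1/n$.*
3. *For every $T\in AQ(n/100)$, we have $\mathrm{SD}\big((T(D^*_{-I}),I),(T(D^0_{-I}),I)\big)\le1/n$.*

Intuitively, $Read$ climbs a tree by collecting secret tokens, and a token for the root unlocks the bit. Certain passwords let it advance directly. If those passwords have been destroyed, the boundary of the damage is evidence that it can exchange for tokens. Either way it advances. In $D^*$, a few hidden tokens have been made indispensable, and concealing $I$ makes all of them unobtainable.

We use the parameters

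$$\lambda=\lceil\log_2n\rceil,\quad\beta=\lambda^{-3},\quad p=2\lambda^4,\quad B=\lambda^5,\quad R=\lambda^{10},\quad\zeta=\frac{\beta}{72\lambda}.$$

Let $N=B^d$ be the least power of $B$ that is at least $n$. Then $d\le\lambda$, $N\le Bn$, and $e^{-2\zeta^2R}=e^{-\Omega(\lambda^2)}$. We identify the row indices with $\mathbb Z_n$.

### 4.1 Three Combinatorial Objects

**Lemma 5.**

1. *For $1\le m\le k\le N$ there is a map $\phi:[k]\times[R]\to[m]$ that takes each value at most $2kR/m$ times and has the following property. If $W\subseteq[m]$ and $|W|\ge\beta m$, then all but at most $\beta k$ indices $b$ satisfy $|\{r:\phi(b,r)\in W\}|\ge\beta R/2$.*
2. *There are nonempty sets $\Gamma_1,\dots,\Gamma_N\subseteq\mathbb Z_n$, each of size at most $48/\beta$, such that any set of at most $n/2$ rows contains at most $\beta N/16$ of them.*
3. *For $\mu\ge1$ and $\ell=3(\mu+\lambda+2)$ there are offsets $o_j(s)\in\mathbb Z_n$, for $s\in\{0,1\}^\mu$ and $j\in[\ell]$, such that every set $U$ of at most $n/100$ rows exposes fewer than $n$ strings. Here $U$ exposes $s$ if, for some $u\in\mathbb Z_n$, at least $\ell/3$ indices $j$ have $u+o_j(s)\in U$.*

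*Proof.* We choose each object at random.

For the first, a Chernoff bound shows that a fixed $b$ fails for a fixed $W$ with probability at most $e^{-\beta R/8}$, independently over $b$. So the second requirement fails with probability at most $4^ke^{-\beta^2Rk/8}$. Some value is taken too often with probability at most $Ne^{-R/3}$. The sum is less than $1$.

For the second, let each $\Gamma_e$ consist of $48/\beta$ independent rows. The failure probability is at most $2^n2^N2^{-(48/\beta)(\beta N/16)}<1$.

For the third, a fixed $U$ exposes each $s$ independently, with probability at most $n2^\ell100^{-\ell/3}\le2^{-\mu-2}$. The failure probability is at most $2^n2^{\mu n}2^{-(\mu+2)n}<1$. □

### 4.2 The Construction

**Stages.** Take a complete $B$-ary tree of height $d$, with leaves $[N]$ at height $0$. There are *phases* $x=0,\dots,d$. Phase $x$ starts at height $x$. From a height $h<d$ it moves to height $h+j$, where

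$$j=\min\{K,\ h-x+1,\ d-h\}.$$

We call each such move a *stage* $(x,h)$. The quantity $h-x+1$ doubles until it reaches $K$ or the phase ends. So a phase has at most $\log_2K+d/K+2$ stages. There are at most $d^2$ stages in all.

Within a stage, put $k=B^j$. The *children* of a node at height $h+j$ are its $k$ descendants at height $h$. They are *siblings* of one another, and each node counts as its own sibling.

The *reward height* of the stage is $y=\max\{x+1,h-j\}$. The *targets* of a node $a$ at height $h$ are the nodes at height $y$ that lie on a root-to-leaf path through $a$. Their number is $m=B^{\max\{0,h-y\}}$, which satisfies $1\le k/m\le B^2$. A node is a target of at most $B$ nodes in a given stage. Using Lemma 5(1), we assign to each sibling $b$ of $a$ and each $r\in[R]$ a target $\phi_a(b,r)$ of $a$.

**Secrets.** All of the following choices are uniform and independent.

- There are $N$ *cells*, also indexed by $[N]$. Cell $e$ has a password $w_e\in\{0,1\}^{\lambda^2}$.
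- For each phase $x$ and each node $v$ at a height visited by that phase, there is a token $\tau(x,v)\in\{0,1\}^{\lambda^2}$.
- For each stage and each ordered pair $(a,b)$ of siblings, there is a *chain*. It consists of disjoint random sets of cells $\Lambda_0,\dots,\Lambda_E$ with $|\Lambda_i|=2^iR$. We take $E$ as large as possible, so $|\Lambda_E|\ge N/4$ and $E\le2\lambda$.
- Each chain has *lists* $0,\dots,E$. List $0$ is a random ordering of $\Lambda_0$. For $i\ge1$, list $i$ is a random ordering of $\Lambda_{i-1}\cup\Lambda_i$.

In the chain $(a,b)$, node $a$ *owns* the even lists and node $b$ owns the odd lists. A position of list $i\ge1$ is *low* if its entry lies in $\Lambda_{i-1}$. Exactly one third of the positions are low.

**Oracles.** The oracle $O^1$ answers the following queries and rejects all others. Unless stated otherwise, tokens belong to the phase $x$ of the stage concerned.

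- *Check.* Given a cell $e$ and a string, it says whether the string is $w_e$.
- *Start.* Given a leaf $z$ and $w_z$, it returns $\tau(0,z)$.
- *Look.* Given a list, a position, and the token of the list's owner, it returns the cell at that position.
- *Reward.* Given a chain $(a,b)$, an index $r$, the token of $a$, and the password of entry $r$ of list $0$, it returns $\tau(y,\phi_a(b,r))$. This is a starting token of phase $y>x$.
- *Trace.* Given a list $i\ge1$, its owner's token, and a set $Z$ of at most $R$ positions, it returns the token of the other node of the chain, provided that
$$\sum_{r\in Z}\big(\mathbf 1[r\text{ is low}]-\tfrac13\big)\ge\zeta R.\tag{2}$$
- *Merge.* Given a node $v$, a set $C$ of at least $\beta k$ of its children, and their tokens, it returns $\tau(x,v)$.
- *Final.* Given any phase $x$ and $\tau(x,\mathrm{root})$, it returns $1$.

Next, for each token $\tau(x,v)$ with $v$ above height $x$, choose an independent random set $P(x,v)$ of $p$ children of $v$. We define the *critical* tokens from the top down. Every $\tau(x,\mathrm{root})$ is critical. If $\tau(x,v)$ is critical, then so is $\tau(x,a)$ for each $a\in P(x,v)$.

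The oracle $O^*$ equals $O^1$, except that a Merge for a critical token also requires $C\cap P(x,v)\ne\emptyset$. The oracle $O^0$ equals $O^*$, except that Final returns $0$.

**Databases.** Encode the queries as strings of length $\mu=B^K\lambda^{O(1)}$, and take $\ell$ and the offsets from Lemma 5(3). Encode the answers in a finite field with more than $\ell$ elements, and fix $\ell$ distinct nonzero evaluation points.

We store an oracle $O$ by secret sharing [Sha79]. For each query $s$ and each $u\in\mathbb Z_n$, choose a random polynomial of degree at most $\ell/3$ with constant term $O(s)$. Store its $j$th value in row $u+o_j(s)$. Also store $w_e$ in every row of $\Gamma_e$. Applied to $O^0,O^*,O^1$, this gives $D^0,D^*,D^1$.

**The group.** Let $J$ consist of the following cells:

- each $z$ for which $\tau(0,z)$ is critical;
- entry $r$ of list $0$ of a chain $(a,b)$, whenever the token of $a$ is not critical and $\tau(y,\phi_a(b,r))$ is critical.

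Put $I=\bigcup_{e\in J}\Gamma_e$, which is nonempty. The number of critical starting tokens in a phase is at most

$$p^{\log_2K+d/K+2}\le N^{1/K}B^{\log_2K+2}.$$

Each of them accounts for at most $1+d^2\cdot B\cdot2B^2R$ cells of $J$. Hence $|I|\le n^{1/K}\lambda^{O(\log 2K)}$, as required.

### 4.3 Reading the Bit

*Proof of Proposition 4(1).* Fix all the secrets, and fix a database obtained from $D^0$ or $D^1$ by changing at most $n/10$ rows.

To ask a query $s$, the algorithm $Read$ picks a random $u$ and decodes the corresponding $\ell$ shares. By Markov's inequality, fewer than $\ell/3$ of them are corrupted with probability at least $0.7$. In that case the nearest polynomial of degree at most $\ell/3$ is the right one. The majority of $\lambda^2$ trials errs with probability $e^{-\Omega(\lambda^2)}$. There will be only $\mathrm{poly}(n)$ queries, so we may assume that all are answered correctly.

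To obtain $w_e$, it reads the rows of $\Gamma_e$ and checks each candidate. Call $e$ *marked* if this fails. By Lemma 5(2), at most $\beta N/16$ cells are marked.

*The algorithm.* $Read$ picks a uniform leaf $z$ and calls Start. Suppose it holds $\tau(x,a)$, where $a$ is the ancestor of $z$ at height $h$. If $h=d$, it outputs the answer of Final. Otherwise, let $v$ be the ancestor of $z$ at the reward height $y$.

1. For every $(b,r)$ with $\phi_a(b,r)=v$, it looks up entry $r$ of list $0$ of the chain $(a,b)$. If one of these cells is unmarked, it calls Reward and continues with $\tau(y,v)$.
2. Otherwise, it goes through all lists $i\ge1$ that $a$ owns in this stage. In each it samples $R$ distinct positions, and calls Trace on the set $Z$ of those with marked entries. If this yields the tokens of $\beta k$ siblings, it calls Merge and continues with the result.

If it cannot continue, it outputs $0$. It makes $\min\{B^K,N\}\cdot\lambda^{O(1)}$ oracle queries, and so reads $\lambda^{O(K)}$ rows. With $O^0$ it never outputs $1$. It remains to show that with $O^1$ it usually reaches Final.

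*Few nodes are stuck.* Fix a stage. A target $v$ of $a$ is *dead* if all the cells examined for it in step 1 are marked. The node $a$ is *active* if at least a $\beta$ fraction of its targets are dead.

For a chain, let $m_i$ be the marked fraction of $\Lambda_i$. Say that $a$ *learns* $b$ if, in the chain $(a,b)$ or $(b,a)$, it owns a list $i\ge1$ with

$$m_{i-1}-m_i\ge\frac{\beta}{8\lambda}.\tag{3}$$

Every chain has $m_E\le\beta/4$. So if the chain $(a,b)$ has $m_0\ge\beta/2$, then (3) holds for some $i$. In that case $a$ learns $b$ or $b$ learns $a$.

Call $a$ *stuck* if it is active and learns fewer than $\beta k$ siblings. Let $\Sigma$ be the set of stuck nodes in one family of siblings. By Lemma 5(1), an active $a$ has $m_0\ge\beta/2$ in all but at most $\beta k$ of its chains $(a,b)$. Thus at least $|\Sigma|(|\Sigma|-\beta k)$ chains inside $\Sigma$ have $m_0\ge\beta/2$.

Each of these chains gives an ordered pair in $\Sigma$ whose first member learns the second. Each such pair arises from at most two chains, and there are at most $\beta k|\Sigma|$ such pairs. Therefore

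$$|\Sigma|(|\Sigma|-\beta k)\le2\beta k|\Sigma|,\qquad\text{so}\qquad|\Sigma|\le3\beta k .$$

*Most leaves succeed.* Call $z$ *bad* if cell $z$ is marked, or if in some stage one of the following holds:

- its ancestor $a$ is stuck;
- $a$ is not active, and the target of $a$ above $z$ is dead.

Given $a$, that target is uniform among the targets of $a$. So the fraction of bad leaves is at most $\beta+4\beta d^2=o(1)$.

Suppose that $z$ is not bad and step 1 fails in some stage. Then $a$ is active and not stuck, so it learns at least $\beta k$ siblings. For a list satisfying (3), the left side of (2) has expectation

$$\tfrac29R\,(m_{i-1}-m_i)\ge2\zeta R .$$

Hoeffding's inequality, which also holds for sampling without replacement [Hoe63], shows that this Trace fails with probability at most $e^{-2\zeta^2R}$. By a union bound, $Read$ outputs $1$ with probability $1-o(1)$. □

### 4.4 Hiding the Critical Tokens

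*Proof of Proposition 4(2) and 4(3).* The view of an algorithm $T\in AQ(n/100)$ can be simulated perfectly from fewer than $n$ oracle queries and the passwords in the rows that it sees. Indeed, until the rows read expose $s$, the shares seen for $s$ are uniform. When $s$ first becomes exposed, we query it and sample its remaining shares conditionally. Lemma 5(3) bounds the number of queries.

For part 2, give the simulation all passwords and run it with $O^1$. This run is independent of the sets $P(x,v)$. It coincides with the run with $O^*$ unless some Merge query has $|C|\ge\beta k$ and $C\cap P(x,v)=\emptyset$. That event has probability at most $n(1-\beta)^p\le1/n$.

For part 3, let $\mathcal K$ consist of:

- all the sets $P(x,v)$;
- all noncritical tokens;
- all lists whose owner's token is noncritical;
- all passwords of cells outside $J$.

The first and third items determine $J$ and $I$. No row outside $I$ stores the password of a cell in $J$. So $\mathcal K$ and oracle access suffice to simulate $T$ on $D^*_{-I}$ or $D^0_{-I}$.

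Call a query *lucky* in either of two cases:

- one of the strings it presents equals a critical token or the password of a cell in $J$;
- it is a Trace query satisfying (2), where the owner's token is noncritical and the other node's token is critical.

Given $\mathcal K$, the critical tokens and the passwords of $J$ are uniform. In the second case, $\mathcal K$ contains only the lists of one parity from that chain. These lists cover disjoint sets of layers, so the low positions of the queried list form a uniformly random third of it. By Hoeffding's inequality, (2) holds with probability at most $e^{-2\zeta^2R}$. Hence, given $\mathcal K$, any fixed query is lucky with probability $e^{-\Omega(\lambda^2)}$.

On queries that are not lucky, both $O^*$ and $O^0$ agree with an oracle $O_{\mathcal K}$ determined by $\mathcal K$. We check this for each kind of query.

- Check accepts only passwords outside $J$.
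- Start succeeds only for $z\notin J$, and then returns a noncritical token.
- Look succeeds only on lists in $\mathcal K$.
- Reward succeeds only with a noncritical token and a cell outside $J$. By the definition of $J$, it then returns a noncritical token.
- Trace succeeds only if both tokens of the chain are noncritical. Then $\mathcal K$ contains all of its lists, which determine its layers.
- Merge for a critical token needs the token of a critical child, so it is rejected. For a noncritical token, all the children are noncritical.
- Final needs a critical token, so it is rejected.

Run the simulation with $O_{\mathcal K}$. Its queries depend only on $\mathcal K$ and its own coins, so one of them is lucky with probability at most $ne^{-\Omega(\lambda^2)}\le1/n$. Otherwise the runs with $O^*$ and with $O^0$ both coincide with this run. □

## 5 Separating Sample Complexity from Zero-Knowledge Privacy

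We now place about $1/\delta$ of these bits side by side and estimate their average. A small group can move the estimate only slightly, provided that at most one of the bits is fragile. To obtain a function defined on all databases, we attach a proof of this condition that a bounded reader can check without learning anything from it.

### 5.1 Certifying a Database

The next lemma uses bivariate secret sharing [BGW88] in the manner of [IKOS07, IW14]. Its soundness rests on the bivariate testing theorem of Polishchuk and Spielman [PS94]:

> Let $S$ be a set of $n$ field elements, and let $A_1,A_2$ be functions on $S\times S$. Suppose that $A_i$ is a polynomial of degree at most $e$ in its $i$th argument whenever the other argument is fixed. Suppose also that $A_1,A_2$ differ on less than a $\kappa^2$ fraction of $S\times S$, where $n>2\kappa n+2e$. Then some polynomial of degree at most $e$ in each variable agrees with both on all but a $2\kappa^2$ fraction of $S\times S$.

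**Lemma 6.** *Let $Y$ be finite and let $\mathcal V\subseteq Y^n$ be nonempty. There are a finite universe $X$, a map $\pi:X\to Y$ applied row by row, a randomized encoding $Enc:\mathcal V\to X^n$, and a test on pairs of rows, such that the following hold. Here $\rho(D)$ is the fraction of pairs in $[n]^2$ that fail the test.*

1. *For every $V\in\mathcal V$, we have $\pi(Enc(V))=V$ and $\rho(Enc(V))=0$.*
2. *If $\rho(D)\le10^{-4}$, then $\pi(D)$ differs from some $V\in\mathcal V$ in at most $n/500$ rows.*
3. *For $|U|\le n/100$, the distribution of the rows of $Enc(V)$ in $U$ depends only on the rows of $V$ in $U$.*

*Proof.* Work in a prime field of size greater than $n$ and $|Y|$, and regard $Y$ and $[n]$ as subsets of it. Let $r=\lfloor n/100\rfloor$. To encode $V$, choose independent random polynomials of degree at most $r$:

- $p_v$ with $p_v(0)=V_v$, for each $v\in[n]$;
- $a_W$ with $a_W(0)=\mathbf 1[W=V]$, for each $W\in\mathcal V$.

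The *base part* of row $u$ contains $y_u=V_u$, the polynomial $p_u$, and all the values $s_{u,v}=p_v(u)$ and $a_{u,W}=a_W(u)$. The map $\pi$ returns $y_u$, and is arbitrary on $\perp$. The base part determines the *test values*

$$a_{u,W},\qquad\frac{\sum_Wa_{u,W}-1}{u},\qquad\frac{a_{u,W}(s_{u,v}-W_v)}{u}\qquad(W\in\mathcal V,\ v\in[n]).$$

In an encoding, each test value is a polynomial $f(u)$ of degree at most $2r$. For each $f$, choose a random symmetric polynomial $F_f$ of degree at most $2r$ in each variable, with $F_f(\cdot,0)=f$. Row $u$ also contains $F_{f,u}=F_f(u,\cdot)$.

Let $X$ consist of $\perp$ and all tuples of this format. Row $u$ is *well formed* if it is not $\perp$, if $p_u(0)=y_u$, and if each $F_{f,u}(0)$ equals the corresponding test value. The pair $(u,v)$ passes if both rows are well formed and

$$s_{u,v}=p_v(u),\qquad s_{v,u}=p_u(v),\qquad F_{f,u}(v)=F_{f,v}(u)\ \text{ for all }f .$$

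Part 1 is immediate.

For part 2, call a row *good* if it fails with at most $n/20$ partners. All but $n/500$ rows are good. Fix $f$, and treat the polynomials of rows that are not well formed as zero. Apply the testing theorem to $F_{f,v}(u)$ and $F_{f,u}(v)$, with $e=2r$ and $\kappa=1/50$. We obtain a polynomial $G$ such that $F_{f,v}=G(\cdot,v)$ for all but $n/1000$ rows $v$.

If $u$ is good, then $F_{f,u}$ agrees with $G(u,\cdot)$ at more than $2r$ points, so the two are equal. Thus, on all good rows, the test value $f$ agrees with the polynomial $\bar f=G(\cdot,0)$ of degree at most $2r$.

Write $\bar a_W$ for the polynomials obtained from the first kind of test value. For the second kind, the identity $\sum_W\bar a_W(u)-1=u\bar f(u)$ holds on all good rows, and hence as an identity of polynomials. So $\bar a_W(0)\ne0$ for some $W\in\mathcal V$.

Now let $v$ be good. For the third kind of test value, the identity

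$$\bar a_W(u)\,(p_v(u)-W_v)=u\bar f(u)$$

holds at every good $u$ that passes with $v$. There are more than $3r$ such points, so it also holds at $0$. Hence $y_v=p_v(0)=W_v$ for every good $v$.

For part 3, any $r$ values at nonzero points hide the constant term of a random polynomial of degree at most $r$. So the distribution of the base parts in $U$ depends only on the rows of $V$ in $U$. It remains to show that the distribution of $(F_{f,u})_{u\in U}$ depends only on the values of $f$ on $U$.

Suppose $f'-f=ZG$, where $Z(x)=\prod_{u\in U}(x-u)$. Adding

$$\frac{Z(x)Z(y)\,(G(x)+G(y)-G(0))}{Z(0)}$$

maps the possible choices of $F_f$ bijectively to those of $F_{f'}$. It leaves the rows in $U$ unchanged, which proves the claim. □

### 5.2 The Lower Bound

**Theorem 7.** *Let $n$ be sufficiently large, let $1\le K\le\log n$ be an integer, and let $n^{-1/2}\le\delta\le1/4$. There are a finite universe $X$, a function $g:X^n\to[0,1]$, and a group size $c=n^{1/K}(\log n)^{O(\log2K)}$ such that:*

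1. *$\Delta(g)=O(1/n)$.*
2. *$g$ has a $\delta$-sampler in $AQ(q)$, where $q=(\log n)^{O(K)}/\delta^2$.*
3. *For $0<\epsilon\le1/100$, every mechanism that is $(c,\epsilon)$-zero-knowledge private with respect to $AQ(n/100)$ has error at least $\min\{\frac13,\frac{\delta}{108\epsilon}\}$ for $g$.*

Intuitively, we turn the bits on one at a time. Each step raises $g$ by about $\delta$. It consists only of changes that the simulator cannot see and changes to a protected group, so the output distribution moves by a factor of only $e^{O(\epsilon)}$.

*Proof.* Let $M=\lceil3/\delta\rceil$, so that $12\le M\le4/\delta$. Take $Y$, $Read$ and $c$ from Proposition 4. View a database over $Y^M$ as $M$ *blocks*, each in $Y^n$.

Call a block *solid* if, for some bit $b$, $Read$ outputs $b$ with probability at least $2/3$ on every database within $n/10$ rows of it. Let $\mathcal V$ be the set of databases with at most one block that is not solid. Apply Lemma 6 to $\mathcal V$.

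*The function.* Let $Read'$ be the majority of $O(\log M)$ runs of $Read$, chosen so that error $1/3$ becomes error $1/M$. Let $P(D)$ be the probability that $Read'$ outputs $1$ on a random block of $\pi(D)$. Put

$$\psi(D)=\max\{0,\,1-10^4\rho(D)\},\qquad F(D)=\psi(D)P(D).$$

With $C=2\cdot10^4$, we claim that all $D,D'$ satisfy

$$|F(D)-F(D')|\le\frac{C\cdot H(D,D')}{n}+\frac2M.\tag{4}$$

This is clear if $H(D,D')>n/20$ or if $\psi(D)=\psi(D')=0$. Otherwise, Lemma 6(2) places both $\pi(D)$ and $\pi(D')$ within $n/10$ rows of the same $V\in\mathcal V$. Each solid block of $V$ contributes at most $1/M^2$ to $|P(D)-P(D')|$. The remaining block, if there is one, contributes at most $1/M$. Changing one row changes $\psi$ by at most $C/n$. This proves (4).

Define

$$g(D)=\min_{D'}\Big\{F(D')+\frac{C\cdot H(D,D')}n\Big\}.$$

Then $g$ takes values in $[0,1]$ and $\Delta(g)\le C/n$. By (4), we have $F-2/M\le g\le F$. We can estimate $F$ to within $1/M$ from $O(M^2)$ random pairs and $O(M^2)$ runs of $Read'$. This proves parts 1 and 2.

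*The hybrids.* Let $E_i$ be the encoding of $M$ independent blocks, where the first $i$ are distributed as $D^1$ and the others as $D^0$. Let $E_i^*$ be the same, except that block $i$ is distributed as $D^*$. By Proposition 4(1), all these collections of blocks lie in $\mathcal V$, and

$$\frac{i-3}M\le g(E_i)\le\frac{i+1}M .$$

Let $San$ be private as in part 3, with aggregate algorithm $T$, and suppose it has error $\alpha$. Let $S$ be the simulator for the adversary that outputs what $San$ releases. For a random database $E$, write $w(E)=\Pr[San(E)\le1/M+\alpha]$.

By Lemma 6(3), we can simulate $T$ on an encoding while reading only the same rows of the encoded database. Each new row is sampled conditionally on the earlier ones, and a concealed row is answered with $\perp$. We can also sample all blocks other than block $i$ ourselves. Let $I$ be the group belonging to block $i$. Proposition 4 then gives

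$$\mathrm{SD}\big((T((E_{i-1})_{-I}),I),\ (T((E^*_i)_{-I}),I)\big)\le\tfrac1n,$$

$$\mathrm{SD}\big(T((E^*_i)_{-\{1\}}),\ T((E_i)_{-\{1\}})\big)\le\tfrac1n .$$

In each case we pass from $San$ to $S$, apply the displayed bound, and pass back. This yields

$$w(E_{i-1})\le e^{2\epsilon}\big(w(E_i^*)+\tfrac1n\big),\qquad w(E_i^*)\le e^{2\epsilon}\big(w(E_i)+\tfrac1n\big).$$

Let $j=\min\{M,\lfloor1/(8\epsilon)\rfloor\}$, so that $12\le j\le4\sqrt n$. Accuracy on $E_0$ gives

$$\tfrac23\le w(E_0)\le e^{1/2}\big(w(E_j)+\tfrac{2j}n\big).$$

Hence $w(E_j)>1/3$. Accuracy on $E_j$ now forces $(j-3)/M-\alpha\le1/M+\alpha$. Therefore

$$\alpha\ge\frac{j-4}{2M}\ge\frac j{3M}\ge\min\Big\{\frac13,\frac\delta{108\epsilon}\Big\},$$

where the last step uses $\lfloor1/(8\epsilon)\rfloor\ge1/(9\epsilon)$ and $M\le4/\delta$. □

**Corollary 8.**

1. *There are $\epsilon=(\log n)^{-O(\log\log n)}$ and $g:X^n\to[0,1]$ with $\Delta(g)=O(1/n)$ such that $g$ has a $(1/\log n)$-sampler in $AQ(n^{O(1/\log\log n)})$, but no mechanism with error below $1/3$ is $\epsilon$-zero-knowledge private with respect to $AQ(n/100)$. In particular, every $\epsilon$-differentially private algorithm with error below $1/3$ reads more than $n/100$ rows.*
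2. *For every integer $a\ge1$ there is a $\kappa>0$ such that Theorem 3 is false with $Q=c^a\cdot e^{O(q^\kappa)}\cdot\mathrm{poly}(1/\epsilon,1/\gamma)$.*

*Proof.* For part 1, apply Theorem 7 with $K=\lceil\log n/(\log\log n)^2\rceil$ and $\delta=1/\log n$. Then $c=(\log n)^{O(\log\log n)}$. Take $\epsilon=\delta/(72c)$. By the facts in Section 2, either kind of privacy implies $(c,\delta/36)$-zero-knowledge privacy with respect to $AQ(n/100)$. This forces error at least $1/3$.

For part 2, take $K=2a$, $\delta=\gamma=1/10$ and $\epsilon=1/360$. Then $c^a\le n^{1/2+o(1)}$ and $q=(\log n)^{O(a)}$. For small enough $\kappa$, the proposed bound gives $Q\le n^{1/2+o(1)}$ and error $1/5+o(1)$. This contradicts Theorem 7. □

**Remark.** With access to the whole database, the Laplace mechanism releases the function in part 1 with $\epsilon$-differential privacy and error $n^{-1+o(1)}$. So this function is easy to release privately and easy to estimate from few rows, but no algorithm does both.
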